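\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathfrak{sym}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rk}{\operatorname{rk}}

\title{Lie PCA:\ Sharp sample complexity beyond quadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lie PCA recovers the Lie algebra of linear symmetries of a manifold from sample points and their tangent spaces.
For closed connected analytic manifolds of dimension $r$ in $\R^d$, we determine the worst-case number of generic samples exactly: it is $rd+2$ if $d-r\geq3$, and $(r+1)d$ otherwise.
We also give a formula for the sample complexity of each such manifold, which is exact in codimension at most two and accurate to a factor of $3/2$ in every codimension.
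As applications, we find the sample complexity of curves and of generic polynomial graphs.
\end{abstract}

\section{Introduction}

A learning algorithm can only take advantage of a symmetry once that symmetry has been identified.
In 2020, Cahill, Mixon and Parshall~\cite{CahillMP:20} proposed Lie PCA, which identifies the continuous linear symmetries of a manifold $M\subseteq\R^d$ from data.
The underlying principle is that an infinitesimal symmetry $A$ satisfies $Ax\in T_xM$ at every $x\in M$, and so each sample contributes $\operatorname{codim}M$ linear equations in $A$.
Counting equations gives a lower bound $n^\star(M)$ on the number $n^\circ(M)$ of generic samples that are needed.
The main theorems of~\cite{CahillMP:20} establish that $n^\circ(M)=n^\star(M)$ for linear subspaces, affine subspaces and two families of quadric hypersurfaces, with the exception of a pair of lines in the plane.
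That paper closes by asking for more general results, and in particular, for a characterization of the manifolds that achieve equality.

The same linear system has since appeared in several places.
Ennes and Tinarrage~\cite{EnnesT:23} used Lie PCA to detect orbits of compact groups, and they proved stability guarantees for it.
Otto, Zolman, Kutz and Brunton~\cite{OttoZKB:23} developed a general framework in which symmetries are discovered by computing nullspaces.
Most recently, Biaggi, Draisma, Gesmundo, Maraj and Mi\v{s}inov\'a~\cite{BiaggiDGMM:26} sampled these equations to compute the symmetry Lie algebra of a complex parametrized variety in polynomial time.
Their analysis uses the fact that $d^2$ general points suffice, since there are $d^2$ unknowns.
To our knowledge, this is the best previous upper bound that applies in general.

In this paper, we study $n^\circ(M)$ for a class that contains every closed connected analytic manifold and the nonsingular locus of every irreducible real algebraic set.
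Among the members of this class of dimension $r$, we prove that
\[
\max_M n^\circ(M)
=\begin{cases}
(r+1)d&\text{if }d-r\leq2,\\
rd+2&\text{if }d-r\geq3.
\end{cases}
\]
Thus, for data of bounded intrinsic dimension, the sample complexity is linear in the ambient dimension.
For an individual manifold, $n^\star(M)$ can be too small by a factor of order $r$, even if $M$ is an orbit of a compact group.
We correct it to a quantity $\mu(M)$ that satisfies
\[
\mu(M)\leq n^\circ(M)\leq\mu(M)+\frac{\operatorname{codim}M-1}{2},
\qquad
n^\circ(M)\leq\frac32\,\mu(M).
\]
This leads to the characterization requested in~\cite{CahillMP:20} for all $C^1$ hypersurfaces and, within the above class, for codimension two and for curves that span $\R^d$.

Section~2 determines when $n^\circ(M)$ is finite and settles the case of hypersurfaces.
Section~3 compares $n^\circ(M)$ with $\mu(M)$ by adapting a stationarity argument from the theory of secant varieties~\cite{Adlandsvik:88,Nenashev:17,BlomenhoferC:23}.
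We prove the sharp worst-case bound in Section~4, treat specific families in Section~5, and record what remains open in Section~6.

\section{Generic samples for Lie PCA}

Throughout, $M\subseteq\R^d$ is a nonempty embedded $C^1$ submanifold without boundary of dimension $1\leq r<d$, and ``closed'' means closed as a subset of $\R^d$.
We write $T_x$ for the tangent space at $x$ and $\Pi_x$ for the orthogonal projection onto $T_x^\perp$.
Following~\cite{CahillMP:20}, put $\Sym(M):=\{Z\in\operatorname{GL}(d):ZM=M\}$, and let $\sym(M)$ be the space of velocities of differentiable curves in $\Sym(M)$ at the identity.
We abbreviate
\[
c:=d-r,
\qquad
\ell:=\dim\sym(M),
\qquad
s:=\dim\spn M.
\]
We say $A\in\R^{d\times d}$ is \textbf{tangent} at $x$ if $Ax\in T_x$.
Members of $\sym(M)$ are tangent everywhere.
For a sample $X=(x_1,\ldots,x_n)\in M^n$, let
\[
K(X):=\{A\in\R^{d\times d}:\Pi_{x_i}Ax_i=0\text{ for all }i\in[n]\}\supseteq\sym(M).
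\]
This is the kernel of the Lie PCA operator when the tangent spaces are known exactly.
The \textbf{sample complexity} $n^\circ(M)$ is the least $n$ for which $K(X)=\sym(M)$ on an open and dense subset of $M^n$, or $\infty$ if there is no such $n$.
Since $\dim K(X)\geq d^2-cn$, we have
\[
n^\circ(M)\geq n^\star(M):=\frac{d^2-\ell}{c}.
\]

A \textbf{patch} is a nonempty open subset of $M$.
We say $M$ is \textbf{locally determined} if every matrix that is tangent throughout some patch belongs to $\sym(M)$.

\begin{theorem}
\label{thm.finite}
It holds that $n^\circ(M)<\infty$ if and only if $M$ is locally determined, in which case
\[
s\leq n^\star(M)\leq n^\circ(M)\leq c\cdot n^\star(M)-(c-1)s\leq(r+1)s.
\]
In particular, a hypersurface satisfies $n^\circ(M)=n^\star(M)$ if it is locally determined, and $n^\circ(M)=\infty$ otherwise.
\end{theorem}

\begin{proof}
A dense subset of $M^n$ meets the $n$th power of every patch, and so $n^\circ(M)<\infty$ implies that $M$ is locally determined.

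Now suppose $M$ is locally determined.
If $\lambda\in\R^d$ is orthogonal to a patch, then $v\lambda^\top\in\sym(M)$ for every $v\in\R^d$.
Hence $\langle\lambda,x\rangle v\in T_x$ for all $v$ and all $x\in M$, which forces $\lambda\perp M$.
As such, every patch spans $\spn M$.
If $x_1,\ldots,x_s\in M$ are linearly independent, then the vectors $Ax_i$ can be prescribed freely, and so $\dim K(x_1,\ldots,x_s)=d^2-cs$.
This gives $s\leq n^\star(M)$.

Put $n:=s+(d^2-cs-\ell)=c\cdot n^\star(M)-(c-1)s$, and take any patches $M_1,\ldots,M_n$.
We choose $x_i\in M_i$ in turn, with the first $s$ points independent.
Each later point can be chosen to reduce the dimension of $K$, unless $K$ already equals $\sym(M)$.
Thus, the samples with $K(X)=\sym(M)$ are dense in $M^n$.
They form an open set because $\dim K(X)$ is upper semicontinuous.
Finally, $\sym(M)$ contains every matrix that annihilates $M$, and so $d^2-\ell\leq ds$.
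It follows that $n\leq(r+1)s$.
\end{proof}

For finer results, we need all patches of $M$ to behave alike.
We say $M$ is \textbf{admissible} if it is real analytic and
\begin{itemize}
\item[(A1)]
every polynomial in the entries of $x$ and $\Pi_x$ that vanishes on a patch vanishes on $M$, and
\item[(A2)]
every matrix that is tangent at all points of $M$ belongs to $\sym(M)$.
\end{itemize}
Admissible manifolds are locally determined, and (A2) is necessary for $n^\circ(M)<\infty$.

\begin{lemma}
\label{lem.admissible}
The manifold $M$ is admissible if
\begin{itemize}
\item[(a)]
it is closed, connected and analytic, or
\item[(b)]
it is the set of nonsingular points of an irreducible real algebraic set $Y$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), the identity theorem gives (A1).
If $A$ is tangent to a closed submanifold, then the flow $e^{tA}$ preserves it, which gives (A2).
For (b), recall that $M$ is an analytic manifold of dimension $\dim Y$, so that each patch is Zariski dense in $Y$; see~\cite[Sections~2.8 and~3.3]{BochnakCR:98}.
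On a dense Zariski open subset of $M$, we have $\Pi_x=J^\top(JJ^\top)^{-1}J$, where $J$ is the Jacobian of $c$ suitable members of the ideal $I(Y)$.
This implies (A1).
If $A$ is tangent to $M$, then the derivation $f\mapsto\langle\nabla f(x),Ax\rangle$ preserves $I(Y)$ and does not increase degrees.
Hence $e^{tA}$ preserves $Y$, and therefore $M$ (compare~\cite[Theorem~2.2]{BiaggiDGMM:26}).
\end{proof}

The equalities in~\cite{CahillMP:20} are the instances of Theorem~\ref{thm.finite} in which $c=1$ (for the quadrics) or $n^\star(M)=s$ (for the linear and affine subspaces).
The exceptional pair of lines is not locally determined.

Suppose $M$ is analytic and satisfies (A1).
A property of $X\in M^n$ holds for \textbf{generic} $X$ if it holds wherever $f(X)\neq0$, for some polynomial $f$ in the entries of the $x_i$ and $\Pi_{x_i}$ that does not vanish identically on $M^n$.
By applying (A1) to one point at a time, we see that the set $\{f\neq0\}$ is open and dense.
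By analyticity, it also has full measure, and so our upper bounds hold almost surely for independent samples from any density on $M$.
We will freely use three facts.
Finitely many generic properties hold simultaneously for generic $X$.
A matrix of such polynomials attains its maximum rank generically.
A property of generic $(X,X')$ holds, for generic fixed $X'$, for generic $X$.

For admissible $M$, define
\[
k_n:=\min_{X\in M^n}\dim K(X),
\qquad
a_n:=k_{n-1}-k_n,
\qquad
F(X;y):=\Pi_yK(X)y,
\]
where $k_0=d^2$.
The minimum is attained generically, and so $n^\circ(M)$ is the least $n$ with $k_n=\ell$.
For generic $(X,y)\in M^{n-1}\times M$, we have $\dim F(X;y)=a_n$.
Adding a point to $X$ can only shrink $F(X;y)$, and by (A2), $K(X)$ can be reduced whenever it differs from $\sym(M)$.
Therefore,
\begin{equation}
\label{eq.drops}
c=a_1=\cdots=a_s\geq a_{s+1}\geq\cdots\geq a_{n^\circ(M)}\geq1.
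\end{equation}
The following lets us assume that $M$ spans (compare~\cite[Proposition~2.4]{BiaggiDGMM:26}):

\begin{lemma}
\label{lem.span}
Let $M$ be admissible.
If $s=r$, then $n^\circ(M)=n^\star(M)=r$.
Otherwise, let $M_0$ denote $M$ as a submanifold of $V:=\spn M$.
Then $M_0$ is admissible and $n^\circ(M)=n^\circ(M_0)$.
\end{lemma}

\begin{proof}
If $X$ spans $V$, then $A\in K(X)$ precisely when $AV\subseteq V$ and $A|_V$ is tangent at each $x_i$.
If $s=r$, then $T_x=V$ for all $x$, and so $K(X)=\sym(M)$, which gives the first claim.
Otherwise, (A1) passes to $M_0$, as does (A2), since members of $\Sym(M)$ restrict to members of $\Sym(M_0)$.
Then $\sym(M)$ consists of the matrices that preserve $V$ and restrict to members of $\sym(M_0)$.
The result follows, since both sample complexities are at least $s$, and $s$ generic points span $V$.
\end{proof}

\section{Sample complexity of a given manifold}

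The bound $n^\star(M)$ comes from counting the equations imposed on all of $\R^{d\times d}$.
A subspace $U\subseteq\R^{d\times d}$ might receive less than its share of these equations.
To account for this, define the \textbf{normal rank} of $U$ and the \textbf{slope} of an admissible manifold $M$ by
\[
\rk U:=\max_{x\in M}\dim\Pi_xUx,
\qquad
\mu(M):=\max_{U\supsetneq\sym(M)}\frac{\dim U-\ell}{\rk U}.
\]
The denominator is positive by (A2).
Ratios of this kind appear in Edmonds' matroid covering theorem~\cite{Edmonds:65} and in Atanasov's notion of section stability for vector bundles~\cite{Atanasov:14}.

\begin{theorem}
\label{thm.slope}
Let $M$ be admissible, and put $\mu:=\mu(M)$.
\begin{itemize}
\item[(a)]
$n^\star(M)\leq\mu\leq n^\circ(M)\leq\mu+\min\{\frac{c-1}{2},\,\frac{\mu}{2},\,\sqrt{2r\mu}\}$.
\item[(b)]
If $c\leq2$, then $n^\circ(M)=\lceil\mu\rceil$.
In this case, $n^\circ(M)=n^\star(M)$ if and only if $n^\star(M)$ is an integer and every $U\supseteq\sym(M)$ of normal rank $1$ satisfies $\dim U-\ell\leq n^\star(M)$.
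\end{itemize}
\end{theorem}

The point is that any repetition in~\eqref{eq.drops} is caused by a fixed subspace $U$.
The exchange argument that produces $U$ is that of the stationarity lemma of Blomenhofer and Casarotti~\cite[Lemma~3.2]{BlomenhoferC:23}, which goes back to \r{A}dlandsvik~\cite{Adlandsvik:88} and Nenashev~\cite{Nenashev:17}.
In~\cite{BlomenhoferC:23}, proper subspaces of this kind are excluded by assuming an irreducible group action.
Here, we keep the subspace and compute its dimension.

\begin{lemma}
\label{lem.plateau}
Let $M$ be admissible, and suppose $a_{m-1}=a_m=a>0$ for some $m\geq2$.
Then there is a subspace $U\supseteq\sym(M)$ with $\rk U=a$ and $\dim U=ma+k_m$.
\end{lemma}

\begin{proof}
For generic $(X,z,y)\in M^{m-2}\times M\times M$, the spaces $F(X,z;y)\subseteq F(X;y)$ both have dimension $a$, and so they are equal.
Since $K$ does not depend on the order of the sample, it follows that generically, $F(X;y)$ is unchanged when any one entry of $X$ is replaced by $z$.
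After $m-2$ such replacements, we find that
\[
F(X;y)=F(X';y)
\quad\text{and}\quad
\dim F(X';y)=a
\]
for generic $(X,X',y)$.
Fix $X'$ so that this holds for generic $(X,y)$, and put
\[
U:=\{A\in\R^{d\times d}:\Pi_yAy\in F(X';y)\text{ for generic }y\}.
\]
This subspace contains $K(X')$, and it contains $K(X)$ for generic $X\in M^{m-2}$.
By considering a basis of $U$, we get $\Pi_yUy=F(X';y)$ for generic $y$, and so $\rk U=a$.

Now take generic $(x_1,\ldots,x_m)$ and consider the map
\[
U\to\bigoplus_{j\in[m]}\Pi_{x_j}Ux_j,
\qquad
A\mapsto(\Pi_{x_j}Ax_j)_{j\in[m]}.
\]
For each $j$, the subspace $K((x_i)_{i\neq j})$ lies in $U$.
Its image lies in the $j$th summand and has dimension $a_m=a$, so it equals that summand.
Hence the map is surjective, and its kernel is $K(x_1,\ldots,x_m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.slope}]
Taking $U=\R^{d\times d}$ gives $n^\star(M)\leq\mu$.
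For every $U$ and $X\in M^n$, we have $\dim(U\cap K(X))\geq\dim U-n\rk U$, and so $\mu\leq n^\circ(M)$.

For the upper bound, the case $s=r$ follows from Lemma~\ref{lem.span}.
Otherwise, $\mu(M_0)\leq\mu(M)$, since taking preimages under $A\mapsto A|_V$ preserves both $\dim U-\ell$ and $\rk U$.
We may therefore assume that $M$ spans $\R^d$, so that $\mu\geq d$ and $k_d=rd$.

Let $m\leq n^\circ(M)$ be the largest index for which $a_{m-1}=a_m$.
By~\eqref{eq.drops}, this exists and $m\geq d$.
Put $a:=a_m$ and $q:=n^\circ(M)-m$.
Then $a>a_{m+1}>\cdots>a_{m+q}\geq1$, and so
\[
q\leq a-1,
\qquad
\frac{q(q+1)}{2}\leq k_m-\ell\leq rd.
\]
Lemma~\ref{lem.plateau} gives $\mu\geq m+(k_m-\ell)/a$, and therefore
\[
n^\circ(M)-\mu
\leq q-\frac{q(q+1)}{2a}
=\frac{a-1}{2}-\frac{(a-q)(a-q-1)}{2a}
\leq\frac{c-1}{2}
\leq\frac{\mu}{2}.
\]
Also, $n^\circ(M)-\mu\leq q\leq\sqrt{2rd}\leq\sqrt{2r\mu}$.
This proves (a).
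If $c\leq2$, then the integer $n^\circ(M)$ lies in $[\mu,\mu+\frac12]$.
Since a subspace of normal rank $c$ contributes at most $n^\star(M)$ to the maximum that defines $\mu$, we obtain (b).
\end{proof}

Symmetry makes the slope easier to compute:

\begin{lemma}
\label{lem.invariant}
The maximum defining $\mu(M)$ is attained by a subspace that is invariant under conjugation by $\Sym(M)$.
In particular, if $\Sym(M)$ acts irreducibly on $\R^{d\times d}/\sym(M)$, then $\mu(M)=n^\star(M)$.
\end{lemma}

\begin{proof}
For $U\supseteq\sym(M)$, put $\varphi(U):=\dim U-\ell-\mu(M)\rk U\leq0$.
Evaluating at a generic point shows that $\rk(U+U')+\rk(U\cap U')\leq\rk U+\rk U'$, and so
\[
\varphi(U+U')+\varphi(U\cap U')\geq\varphi(U)+\varphi(U').
\]
Thus, the zeros of $\varphi$ are closed under sums, and there is a unique largest one.
It is invariant, since conjugation by $\Sym(M)$ preserves $\rk U=\max_x\dim(Ux+T_x)-r$.
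\end{proof}

\section{Worst-case sample complexity}

We now come to our main result.

\begin{theorem}
\label{thm.worst}
Every admissible manifold $M\subseteq\R^d$ of dimension $r$ satisfies
\[
n^\circ(M)\leq
\begin{cases}
(r+1)d&\text{if }d-r\leq2,\\
rd+2&\text{if }d-r\geq3.
\end{cases}
\]
For every $1\leq r<d$, equality holds for some closed connected analytic manifold.
\end{theorem}

Lemma~\ref{lem.plateau} will reduce the upper bound to a statement about subspaces of normal rank $1$.
We need three more ingredients.
The first describes the effect of the $(d+1)$st sample.

\begin{lemma}
\label{lem.circuit}
Suppose $M$ is analytic, satisfies (A1) and spans $\R^d$.
Put $V_0:=\sum_{x\in M}T_x$ and $\epsilon:=d-\dim V_0$.
Then $\epsilon=1$ if $M$ lies in an affine hyperplane, and $\epsilon=0$ otherwise.
For generic $X\in M^{d+1}$, it holds that $\dim K(X)=rd-c+\epsilon$.
\end{lemma}

\begin{proof}
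By (A1), we have $\lambda\perp V_0$ precisely when $\langle\lambda,x\rangle$ is constant on $M$.
Since $M$ spans, this constant determines $\lambda$, which gives the first claim.
For generic $X$, any $d$ of the points form a basis, and $\sum_iT_{x_i}=V_0$.
Up to scaling, there is a single relation $\sum_iw_ix_i=0$, and every $w_i$ is nonzero.
Then $A\mapsto(w_iAx_i)_i$ identifies $K(X)$ with the kernel of the summation map $\bigoplus_iT_{x_i}\to V_0$.
This kernel has dimension $r(d+1)-(d-\epsilon)=rd-c+\epsilon$.
\end{proof}

The second is a lower bound on the span of a family of rank-one matrices.
It can be viewed as a vector-valued relative of Freiman's lemma; see~\cite{BachocCZ:18} for a version of that lemma for spaces of functions.

\begin{lemma}
\label{lem.growth}
Suppose $M$ is connected, analytic and spans $\R^d$, and let $\{G_x\}_{x\in M}$ be an analytic family of $g$-dimensional subspaces of $\R^d$.
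Put
\[
\rho:=\max_x\dim(T_x+\R x)-1,
\qquad
g_0:=\dim\bigcap_xG_x,
\qquad
\kappa:=g-\min_{x,y}\dim(G_x\cap G_y).
\]
If $g-g_0\leq d-\rho$, then $\Sigma:=\spn\{\xi x^\top:x\in M,~\xi\in G_x\}$ satisfies
\[
\dim\Sigma\geq gd+(g-g_0)+(\rho-1)\kappa.
\]
\end{lemma}

\begin{proof}
We have $\rho\geq1$, since otherwise $M$ would lie in a line through the origin.
Choose $x_1,\ldots,x_d\in M$ such that, writing $G_i:=G_{x_i}$ and $\widehat T:=T_{x_1}+\R x_1$,
\begin{itemize}
\item[(i)]
$x_1,\ldots,x_d$ is a basis, with dual basis $\lambda_1,\ldots,\lambda_d$,
\item[(ii)]
$\dim\widehat T=\rho+1$, and $\widehat T$ together with any $d-1-\rho$ of $x_2,\ldots,x_d$ spans $\R^d$,
\item[(iii)]
$\dim(G_1\cap G_i)=g-\kappa$ for each $i\geq2$, and
\item[(iv)]
the intersection of $G_1$ with any $d-\rho$ of $G_2,\ldots,G_d$ has dimension $g_0$.
\end{itemize}
This is a finite list of rank conditions, each of which can be met on its own; for (iv), we use $g-g_0\leq d-\rho$.
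By analyticity, each holds on an open and dense subset of $M^d$, and so they can be met simultaneously.

Define the linear map $\Psi\colon\R^{d\times d}\to\bigoplus_{i=2}^d\R^d/G_i$ by $\Psi(Z):=(Z\lambda_i+G_i)_{i=2}^d$.
It annihilates $\xi x_j^\top$ whenever $\xi\in G_j$, and these matrices span a subspace of $\Sigma$ of dimension $gd$.
It remains to show that $\dim\Psi(\Sigma)\geq(g-g_0)+(\rho-1)\kappa$.

Given $\xi\in G_1$ and $v\in T_{x_1}$, extend $\xi$ to a local section $\xi(x)\in G_x$ and differentiate $\xi(x)x^\top$ at $x_1$ in the direction $v$.
This gives a member of $\Sigma$ of the form $\xi'x_1^\top+\xi v^\top$.
Since $\Psi(\eta x_1^\top)=0$ for every $\eta\in\R^d$, it follows that
\[
W(v):=\{\Psi(\xi v^\top):\xi\in G_1\}\subseteq\Psi(\Sigma)
\qquad\text{for every }v\in\widehat T.
\]
By (ii), any $\rho$ of $\lambda_2,\ldots,\lambda_d$ form a basis for the dual of $\widehat T/\R x_1$.
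Choose $v_2,\ldots,v_{\rho+1}\in\widehat T$ dual to $\lambda_2,\ldots,\lambda_{\rho+1}$.
Then $\langle\lambda_i,v_2\rangle\neq0$ for the $d-\rho$ indices $i\in\{2,\rho+2,\ldots,d\}$, and so $\dim W(v_2)=g-g_0$ by (iv).
Now project onto the summands with indices $3,\ldots,\rho+1$.
This annihilates $W(v_2)$.
For each $3\leq j\leq\rho+1$, it sends $W(v_j)$ onto the subspace $(G_1+G_j)/G_j$ of the $j$th summand, which has dimension $\kappa$ by (iii).
The result follows.
\end{proof}

The third ingredient is a consequence of the Kronecker canonical form of a matrix pencil; see~\cite[Chapter~XII]{Gantmacher:59}.

\begin{proposition}
\label{prop.kronecker}
Suppose $R_0,R_1\in\R^{m\times(m+2)}$, and $R_0+tR_1$ has rank $m$ for some $t$.
Then there are integers $e_1\geq e_2\geq0$ and linearly independent vectors $\{u_{j,a}:j\in\{1,2\},~0\leq a\leq e_j\}$ such that the polynomial solutions of $(R_0+tR_1)u(t)=0$ are precisely
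\[
f_1(t)u_1(t)+f_2(t)u_2(t),
\qquad
f_1,f_2\in\R[t],
\qquad\text{where}\quad
u_j(t):=\sum_{a=0}^{e_j}t^au_{j,a}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm.worst}]
We begin with the examples.
For $z\in\R^r$, put $f(z):=\sum_{j\in[r]}e^{z_j^2}$.
We claim that for functions of the form $h_j=p_j+\theta_jf$ with $p_j\in\R[z]$ and $\theta_j\in\R$,
\begin{equation}
\label{eq.independent}
h_0=\sum_{j\in[r]}h_j\,\partial_jf
\qquad\Longrightarrow\qquad
h_0=h_1=\cdots=h_r=0.
\end{equation}
Indeed, the functions $e^{z_j^2}$ are algebraically independent over $\R(z)$, so we may compare terms of equal degree in them.
Degree two gives $\theta_j=0$ for $j\in[r]$, and degree zero gives $p_0=0$.
Degree one gives $\theta_0=2z_jp_j$ for $j\in[r]$, and so $\theta_0=0$ and $p_j=0$.

Take $M:=\{(z,f(z))\}$ if $c=1$ and $M:=\{(1,z,f(z))\}$ if $c=2$.
Let $U$ consist of the matrices supported on the last $r+1$ rows.
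For $c\geq3$, put $\gamma(t):=(1,t,\ldots,t^{c-1})$ and
\[
M:=\{(\gamma(z_r),z_1,\ldots,z_{r-1},f(z)):z\in\R^r\}.
\]
Here, let $U$ consist of the matrices whose last $r$ rows are arbitrary and whose first $c$ rows send $x\in M$ to $(\alpha+\beta z_r)\gamma'(z_r)$ for some constants $\alpha,\beta$.
In each case, $M$ is closed, connected and analytic, it spans $\R^d$, and $\dim U$ equals the claimed bound.
Also, $\dim(T_x+Ux)=r+1$, and so $\rk U=1$.
The condition that $A\in U$ is tangent to $M$ is an equation of the form~\eqref{eq.independent}, with $h_r=\alpha+\beta z_r$ when $c\geq3$.
Hence $U\cap\sym(M)=0$.
Considering $U+\sym(M)$, we conclude that $n^\circ(M)\geq\mu(M)\geq\dim U$.

We turn to the upper bound.
Theorem~\ref{thm.finite} covers $c\leq2$.
It also covers the case in which $c\geq3$ and $s\leq r+2$, since $(r+1)(r+2)=r(r+3)+2\leq rd+2$.
By Lemma~\ref{lem.span}, we may therefore assume that $M$ spans $\R^d$ and $c\geq3$.
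By (A1), every patch spans $\R^d$, and its tangent spaces span $V_0$.

Suppose for a contradiction that $n:=n^\circ(M)\geq rd+3$.
If $a_{n-1}\geq2$, then Lemma~\ref{lem.circuit} and~\eqref{eq.drops} give
\[
rd-c+1\geq k_{d+1}-\ell=\sum_{j=d+2}^na_j\geq2(n-d-2)+1\geq2(rd-d+1)+1.
\]
This says $rd+c+2\leq2d$, which fails for $r\geq2$, and also for $r=1$ since then $c=d-1$.
Thus $a_{n-1}=a_n=1$, and Lemma~\ref{lem.plateau} provides a subspace $U$ with
\[
\rk U=1,
\qquad
\dim U=n+\ell\geq rd+3+\ell.
\]

Fix a connected patch $M'$ on which $P_x:=T_x+Ux$ has dimension $r+1$.
We apply Lemma~\ref{lem.growth} to $M'$ and $G_x:=P_x^\perp$.
Here $g=c-1\geq2$ and $\rho\in\{r-1,r\}$, so $g\leq d-\rho$.
Since $\bigcap_xG_x\subseteq V_0^\perp$, we have $g_0\leq\epsilon\leq1$, and so $\kappa\geq1$.
The space $\Sigma$ is orthogonal to $U$, and therefore
\begin{equation}
\label{eq.chain}
(c-1)d+(c-1-g_0)+(\rho-1)\kappa
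\leq\dim\Sigma
\leq d^2-\dim U
\leq cd-3-\ell.
\end{equation}
Rearranging gives $(\rho-1)\kappa+\ell\leq r-2+g_0$.
If $\rho=r-1$, then $x\in T_x$ throughout $M'$.
This implies that $\operatorname{id}\in\sym(M)$ and $V_0=\R^d$, so $\ell\geq1$ and $g_0=0$, and the inequality fails.
Hence $\rho=r$, and the inequality forces
\[
g_0=\epsilon=1,
\qquad
\ell=0,
\qquad
(r-1)(\kappa-1)=0,
\]
with equality throughout~\eqref{eq.chain}.
In particular, $\dim U=rd+3$, and $M$ lies in a hyperplane $\{x:\langle\lambda,x\rangle=1\}$.
Moreover, the spaces $P_x$ lie in $V_0=\lambda^\perp$ and span it.
Write $G_x=\R\lambda\oplus G_x'$ with $G_x'\subseteq V_0$, so that $\dim G'_x=c-2$ and $\bigcap_xG_x'=0$.
Then
\begin{equation}
\label{eq.sigma prime}
\Sigma':=\spn\{\xi x^\top:x\in M',~\xi\in G_x'\}
\qquad\text{satisfies}\qquad
\dim\Sigma'=(c-1)d-3.
\end{equation}
We will contradict $\ell=0$ by finding a nonzero matrix that is tangent on a patch.

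\medskip

\textbf{Case I.}
$r\geq2$.
Then $\kappa=1$, so any two of the spaces $P_x$ meet in dimension at least $r$.
We claim that they all contain a common subspace $E$ of dimension $r$.

First suppose $c\geq4$.
Take distinct members $P,P'$ of the family and put $E:=P\cap P'$.
Every member either contains $E$ or lies in $P+P'$.
Since $\dim V_0>r+2$, some member $P''$ does not lie in $P+P'$, and so $P''\cap(P+P')=E$.
Any member that lies in $P+P'$ meets $P''$ in dimension $r$, and so it also contains $E$.

Now suppose $c=3$, so that the $G_x'$ are lines and $\dim\Sigma'=d+r$.
Assume these lines span a space of dimension at least $3$.
Fix $x_0\in M'$ and let $Q$ be the orthogonal projection with kernel $G'_{x_0}$.
On a smaller connected patch, $QG_x'$ is a nonconstant analytic family of lines.
Lemma~\ref{lem.growth} then gives $\dim Q\Sigma'\geq d+1+(r-1)=\dim\Sigma'$.
This is impossible, since $Q$ annihilates the nonzero subspace $G'_{x_0}x_0^\top\subseteq\Sigma'$.
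Hence the lines $G_x'$ lie in a plane in $V_0$, and we take $E$ to be its orthogonal complement in $V_0$.
This proves the claim.

Let $\pi\colon\R^d\to\R^d/E$ be the quotient map.
The lines $\Lambda_x:=\pi P_x$ span $V_0/E$, which has dimension $c-1\geq2$.
Since the tangent spaces do not all lie in $E$, we may shrink $M'$ so that $\pi T_x=\Lambda_x$ throughout.
By the constant rank theorem, we may further assume that $\Gamma:=\pi M'$ is a connected analytic curve with tangent line $\Lambda_x$ at $\pi x$.
This curve spans $\R^d/E$, and the fibers of $M'\to\Gamma$ have tangent spaces $H_x:=T_x\cap E$ of dimension $r-1\geq1$.

The space $\pi U$ has dimension at least $\dim U-rd=3$, and each $B\in\pi U$ satisfies $Bx\in\Lambda_x$ on $M'$.
If every such $B$ annihilated $E$, we would obtain three independent matrices that are tangent to $\Gamma$ everywhere.
However, Lemma~\ref{lem.circuit} applied to $\Gamma$ allows for at most two.
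We may therefore select $B\in\pi U$ with $BE\neq0$.
Differentiating $Bx\in\Lambda_x$ along a fiber gives $BH_x\subseteq\Lambda_x$.
Since $H_x$ is a hyperplane in $E$, it follows that $\dim BE\in\{1,2\}$.

If $\dim BE=1$, then $\Lambda_x\neq BE$ on some patch.
There, $BH_x=0$, and so $H_x=E\cap\ker B$.
Any nonzero matrix with image in $E\cap\ker B$ is then tangent on this patch.
If $\dim BE=2$, then $BH_x=\Lambda_x$, and counting dimensions gives $H_x=\{v\in E:Bv\in\Lambda_x\}$.
Since $M'$ spans, the image of $B$ equals $BE$.
Let $J\colon BE\to E$ be a linear right inverse of $B|_E$.
Then $JBx\in H_x\subseteq T_x$ for every $x\in M'$, and $JB\neq0$.
Either way, we have a contradiction.

\medskip

\textbf{Case II.}
$r=1$.
Then $d\geq4$ and $\dim U=d+3$.
Also, $\dim G_x'=d-3$, and~\eqref{eq.sigma prime} reads $\dim\Sigma'=(d+1)(d-3)$.
In the spirit of Castelnuovo's lemma, we show that a patch of $M$ lies on a rational normal curve.

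Choose $x_1,\ldots,x_{d+2}\in M'$ such that any $d$ of them form a basis and any $d+1$ of the spaces $G_i':=G'_{x_i}$ intersect trivially.
The linear relations among these points form a plane, and a nonzero relation has at most one zero coefficient.
This plane therefore has a basis $(w_i)_i$, $(w_it_i)_i$ with the $w_i$ nonzero and the $t_i$ distinct.
By Lagrange interpolation, the vectors $(1,t_i,\ldots,t_i^{d-1})/\prod_{j\neq i}(t_i-t_j)$ satisfy the same relations as the vectors $w_ix_i$.
As such, there is a basis $b_0,\ldots,b_{d-1}$ of $\R^d$ for which each $x_i$ is a nonzero multiple of $\nu(t_i)$, where
\[
\nu(t):=\sum_{j=0}^{d-1}t^jb_j.
\]

Consider the space
\[
\Omega:=\{(\alpha,\beta)\in V_0\times V_0:\alpha+t_i\beta\in G_i'\text{ for all }i\in[d+2]\}.
\]
It is isomorphic to the kernel of the map $\bigoplus_iG_i'\to\Sigma'$ given by $(\xi_i)_i\mapsto\sum_iw_i\xi_ix_i^\top$, and so $\dim\Omega\geq d-3$.
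If $(\alpha,\beta)\in\Omega$ satisfies $\alpha+t_i\beta=0$, then $\beta\in G_j'$ for all $j\neq i$, and so $\alpha=\beta=0$.
Thus, for each $i$, the map $(\alpha,\beta)\mapsto\alpha+t_i\beta$ is an isomorphism from $\Omega$ to $G_i'$.

We may now apply Proposition~\ref{prop.kronecker} with $m=d-3$ to the system
\begin{equation}
\label{eq.pencil}
\langle\alpha+t\beta,u(t)\rangle=0
\quad\text{for all }(\alpha,\beta)\in\Omega,
\qquad
u(t)\in V_0[t].
\end{equation}
The vectors $u_1(t_i)$ and $u_2(t_i)$ are independent and orthogonal to $G_i'$, and so they span $P_{x_i}$.
Since $\sum_iP_{x_i}=V_0$, the $u_{j,a}$ form a basis of $V_0$.
Hence $e_1+e_2=d-3$ and $1\leq e_1\leq d-3$.

Every $A\in U$ has image in $V_0$.
For $(\alpha,\beta)\in\Omega$, the polynomial $\langle\alpha+t\beta,A\nu(t)\rangle$ has degree at most $d$ and vanishes at $t_1,\ldots,t_{d+2}$, so it is zero.
Thus, $A\mapsto A\nu(t)$ embeds $U$ in the space of solutions of~\eqref{eq.pencil} of degree at most $d-1$.
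This space has the basis $\{t^hu_j(t):0\leq h\leq d-1-e_j\}$ of size $2d-e_1-e_2=d+3$, and so the embedding is onto.
The member of $U$ that corresponds to $t^hu_j(t)$ sends $x=\sum_iy_ib_i$ to $\sum_ay_{a+h}u_{j,a}$.
Consequently,
\[
\dim Ux=\operatorname{rank}Y_1+\operatorname{rank}Y_2,
\qquad
Y_j:=(y_{a+h})_{0\leq a\leq e_j,~0\leq h\leq d-1-e_j}.
\]
Shrink $M'$ so that $y_0\neq0$ throughout.
Then both Hankel matrices are nonzero, and $\dim Ux\leq2$, so $Y_1$ has rank $1$.
Since $Y_1$ has at least two rows and two columns, it follows that $y_i=y_0t^i$ for all $i$, where $t:=y_1/y_0$.
That is, on $M'$ we have
\[
x=\frac{\nu(t)}{\langle\lambda,\nu(t)\rangle},
\qquad
T_x=V_0\cap\spn\{\nu(t),\nu'(t)\}.
\]

Since $\rk U=1$ and $\dim U=d+3$, some nonzero $A\in U$ is tangent at $d+2$ distinct points of $M'$.
Write $A\nu(t)=\sum_jq_j(t)b_j$.
Then $A\nu(t)\in\spn\{\nu(t),\nu'(t)\}$ precisely when
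\[
q_{j+2}(t)-2t\,q_{j+1}(t)+t^2q_j(t)=0
\qquad\text{for all }0\leq j\leq d-3.
\]
These polynomials have degree at most $d+1$ and at least $d+2$ roots, so they vanish identically.
Therefore, $A$ is tangent throughout $M'$, which is the desired contradiction.
\end{proof}

\section{Application to families of manifolds}

We start with curves, for which we obtain a complete answer.
By Lemma~\ref{lem.span} and Theorem~\ref{thm.finite}, it is enough to treat curves that span $\R^d$ with $d\geq3$.

\begin{theorem}
\label{thm.curves}
Let $M$ be an admissible curve that spans $\R^d$ with $d\geq3$.
Put $\epsilon=1$ if $M$ lies in an affine hyperplane, and $\epsilon=0$ otherwise.
Then $\ell\leq1+\epsilon$, and
\[
n^\circ(M)=
\begin{cases}
d+1&\text{if }\ell=1+\epsilon,\\
6&\text{if }(d,\epsilon,\ell)=(3,1,0),\\
d+2&\text{otherwise.}
\end{cases}
\]
In particular, $n^\circ(M)=n^\star(M)$ if and only if $\ell=1$ and $\epsilon=0$.
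\end{theorem}

For complex rational curves, the bound $\ell\leq2$ is part of~\cite[Theorem~7.2]{BiaggiDGMM:26}.

\begin{proof}
We have $k_d=d\geq3$, and Lemma~\ref{lem.circuit} gives $k_{d+1}=1+\epsilon$.
Hence $\ell\leq1+\epsilon$ and $n^\circ(M)\geq d+1$, and one is an equality precisely when the other is.
If $\ell=\epsilon$, then one more sample suffices by~\eqref{eq.drops}.
This leaves $(\epsilon,\ell)=(1,0)$.
For $d\geq4$, Theorem~\ref{thm.worst} gives $n^\circ(M)\leq d+2$.
For $d=3$, it gives $n^\circ(M)\leq6$, and equality holds since the matrices with image in $V_0$ form a space of dimension $6$ and normal rank $1$.
Finally, $n^\star(M)=d+1+\frac{1-\ell}{d-1}$ is an integer only when $\ell=1$.
\end{proof}

Next, we show that the equation count is typically correct up to rounding, in every dimension and codimension.

\begin{theorem}
\label{thm.graphs}
Put $n:=\lceil d^2/c\rceil$ and fix $D\geq2n-1$.
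For all polynomial maps $f\colon\R^r\to\R^c$ of degree at most $D$ outside a proper algebraic subset, the graph $M$ of $f$ satisfies $\ell=0$ and $n^\circ(M)=\lceil n^\star(M)\rceil=n$.
\end{theorem}

\begin{proof}
Choose $x_1,\ldots,x_n\in\R^d$, any $d$ of which form a basis.
Let $T_i$ be the subspace on which the coordinates with indices $(i-1)c+1,\ldots,ic$ modulo $d$ vanish.
If $Ax_i\in T_i$ for all $i$, then each row of $A$ is orthogonal to at least $\lfloor nc/d\rfloor\geq d$ of the points, and so $A=0$.
This property survives small perturbations of the pairs $(x_i,T_i)$.
We may therefore assume that the projections $z_i$ of the $x_i$ onto the first $r$ coordinates are distinct, and that each $T_i$ is a graph over these coordinates.

Sums of affine functions times $\prod_{j\neq i}\|z-z_j\|^2$ realize arbitrary values and gradients at $z_1,\ldots,z_n$.
Thus, some $f$ of degree at most $2n-1$ has a graph that passes through each $x_i$ with tangent space $T_i$.
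For the sample $X=((z_i,f(z_i)))_{i\in[n]}$, the condition $K(X)=0$ says that a matrix depending polynomially on $f$ has full column rank.
Since it holds for one $f$, it holds outside a proper algebraic subset.
For such $f$, the graph is admissible by Lemma~\ref{lem.admissible}, and $k_n=\ell=0$.
\end{proof}

Among orbits, $n^\star(M)$ can be either far from the truth or close to it.
For the first behavior, take $2\leq r\leq d/2$.
Let $C\subseteq\R^c$ be the curve with coordinates $\cos jt$ and $\sin jt$ for $1\leq j\leq c/2$, along with the constant $1$ if $c$ is odd.
Then $M:=S^{r-1}\times C$ is an orbit of $\operatorname{SO}(r)\times\operatorname{SO}(2)$.
The matrices supported on the first $r$ rows form a space of normal rank $1$.
Their normal components at $(y,z)\in M$ are the linear combinations of the independent functions $y_iy_j$ (for $i\leq j$) and $y_iz_k$.
Therefore,
\[
n^\circ(M)\geq\mu(M)\geq\binom{r+1}{2}+rc\geq\frac{rd}{2},
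\qquad\text{whereas}\qquad
n^\star(M)\leq2d.
\]

For the second behavior, let $M$ be the connected analytic manifold of real $p\times q$ matrices of rank $k$, where $1\leq k<\min\{p,q\}$.
Here $d=pq$ and $r=k(p+q-k)$.
Let $\mathfrak{h}\subseteq\sym(M)$ consist of the maps $Z\mapsto AZ+ZB$.
The quotient $\R^{d\times d}/\mathfrak{h}\cong\mathfrak{sl}(p)\otimes\mathfrak{sl}(q)$ is irreducible under $\operatorname{GL}(p)\times\operatorname{GL}(q)$.
The everywhere tangent matrices form a proper invariant subspace that contains $\mathfrak{h}$, so this subspace equals $\mathfrak{h}$.
Hence $M$ is admissible with $\sym(M)=\mathfrak{h}$.
Lemma~\ref{lem.invariant} and Theorem~\ref{thm.slope} then give
\[
\mu(M)=n^\star(M)=\frac{(p^2-1)(q^2-1)}{(p-k)(q-k)},
\qquad
1\leq\frac{n^\circ(M)}{n^\star(M)}\leq1+\sqrt{\frac{2k}{p}+\frac{2k}{q}}.
\]

\section{Discussion}

We determined the worst-case sample complexity of Lie PCA over admissible manifolds of each dimension, and we showed that the slope governs the sample complexity of each such manifold.
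Several questions remain.
First, does $n^\circ(M)=\lceil\mu(M)\rceil$ hold in every codimension?
For $c\geq3$, we have neither a general proof nor a counterexample.
A positive answer would extend the characterization of $n^\circ(M)=n^\star(M)$ to all admissible manifolds.
At present, Theorem~\ref{thm.slope} shows that $\mu(M)=n^\star(M)$ is necessary, and that it is sufficient up to an additive error of $(c-1)/2$.
Next, our examples leave a gap of a factor of about $2$ for the worst case among orbits of compact connected groups, and it would be interesting to close it.
Finally, as in Section~3 of~\cite{CahillMP:20}, we assumed exact tangent spaces.
With noisy tangent spaces, one also needs a lower bound on the smallest nonzero eigenvalue of the Lie PCA operator, and our rank arguments do not supply one.

\end{document}
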